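# The Number of Features Needed to Make k-term DNF Linearly Separable

Claude

*Autonomous unpublished manuscript*

## Abstract

We show that for each fixed $k$, every feature map that turns all $k$-term DNF formulae on $n$ variables into linear separators has dimension $\Omega((n/\ln n)^k)$. The exponent is optimal, since the usual expansion into $k$CNF has dimension $O(n^k)$. For $k\ge2$, the best lower bound previously available was $\Omega(n^{k/2})$. The result follows from a general theorem that recovers, for a broad family of concept classes, the square root lost by Forster's method. The theorem holds even when only small hinge loss is required. Consequently, a kernel algorithm needs $\Omega(\frac1\epsilon (n/\ln n)^k)$ examples to reach hinge loss $\epsilon$ on $k$-term DNF, whatever kernel it uses.

## 1 Introduction

In [EHKV89], the Vapnik-Chervonenkis dimension of $k$-Decision Lists was determined by a change of representation. Each example is replaced by a vector of $O(n^k)$ features, and each list then becomes a linear separator. Such a map also yields a learning algorithm, since separators in dimension $D$ can be learned in polynomial time from $O(\frac1\epsilon\ln\frac1\delta+\frac D\epsilon)$ examples [BHMZ20].

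All but two of the classes treated in [EHKV89] can be linearized with a number of features proportional to their VC dimension (see Section 4). The remaining two are $k$-term DNF and $l$-term $k$DNF. The first is also the one class for which that paper reports a polynomial gap in sample size. Its VC dimension is $\Theta(n)$, while the efficient algorithm of [PV88] uses $\Theta(n^k)$ features and a proportional number of examples. This suggests a question: is the expansion into $n^k$ features wasteful, or does every linearization of $k$-term DNF need about that many?

The least number of features is called the *dimension complexity*, or *sign-rank*, of a class [BES02]. Work on DNF has concentrated on formulae with polynomially many terms, for which the answer is $2^{\tilde\Theta(n^{1/3})}$ ([KS04], [RS10]; see [P26] for a recent application). The exact exponent for fixed $k$ does not seem to have been examined. The spectral method of [F02], as developed in [RS10] and [SW19], gives $\Omega(n^{k/2})$. For two terms this is no better than the VC dimension.

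In this paper we show that the exponent is $k$. The lower bound is $\Omega((n/\ln n)^k)$ for fixed $k$, and $n^{(1-o(1))k}$ whenever $k=n^{o(1)}$. It holds already for terms of length $9k^2$. The same general theorem gives the exponents for $l$-term $k$DNF with $l\ge 2^{k-1}$, for symmetric functions of a few variables, and for decision trees.

The features may be arbitrary real functions, and there is no restriction on weights, margin or computation. The new step in the proof is to apply a noise operator to the separating functions before comparing them with the concepts. This operator does not increase dimension, and it suppresses the tall, narrow peaks that cost the spectral method its square root.

Section 2 fixes notation. The general lower bound is proved in Section 3 and applied in Section 4. Section 5 lists what remains open, and the appendix contains a construction needed for DNF.

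## 2 Definitions and Notation

The domain is $X=\{-1,1\}^n$, where $1$ stands for true. A *concept* is a function $c:X\to\{-1,1\}$. A real function $h$ *separates* $c$ if $c(x)h(x)>0$ for all $x$. The *dimension complexity* $\mathrm{dc}(C)$ of a class $C$ is the least dimension of a linear space $W$ of real functions that contains a separating function for every $c\in C$. A basis of $W$ is a list of features. Allowing a nonzero threshold changes the dimension by at most one.

The *hinge loss* of $h$ on $c$ under a distribution $P$ is

$$\mathrm{loss}_P(h,c)=\mathbf E_{x\in P}\big(\max(0,\,1-c(x)h(x))\big).$$

If $h$ separates $c$, then a large multiple of $h$ has loss $0$.

Let $U$ be the uniform distribution. Inner products $\langle f,h\rangle=\mathbf E(fh)$ and norms $\|f\|_p=(\mathbf E|f|^p)^{1/p}$ are taken under $U$. We write $f=\sum_S\hat f(S)\chi_S$, where $\chi_S(x)=\prod_{i\in S}x_i$. For $\rho>0$, the *noise operator* is

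$$T_\rho f=\sum_S\rho^{|S|}\hat f(S)\chi_S .$$

Note that $\langle f,h\rangle=\langle T_\rho f,T_{1/\rho}h\rangle$.

Let $g:\{-1,1\}^L\to\{-1,1\}$, let $d\ge1$ and let $\gamma>0$. A *$(d,\gamma)$-witness* for $g$ is a real function $\psi$ on $\{-1,1\}^L$ such that

- $\hat\psi(J)=0$ whenever $|J|<d$;
- $g(z)\psi(z)\ge\gamma$ for all $z$;
- $\|\psi\|_1=1$.

These conditions imply $\gamma\le1$, $|\hat\psi(J)|\le1$ and $\|\psi\|_\infty\le2^L$. In the language of [SW19], a witness shows that $g$ has $\gamma$-smooth threshold degree at least $d$.

Finally, put $q=\lfloor n/L\rfloor$ and fix $L$ disjoint groups of $q$ variables each. A *selection* $\sigma$ consists of an index $i_j$ from the $j$th group and a sign $s_j\in\{-1,1\}$, for each $1\le j\le L$. The corresponding *copy* of $g$ is

$$g_\sigma(x)=g(s_1x_{i_1},\ldots,s_Lx_{i_L}),$$

and $\psi_\sigma$ is defined in the same way. The table of all copies is the pattern matrix of [S11].

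## 3 The Lower Bound

**Theorem 1** *Suppose that $g:\{-1,1\}^L\to\{-1,1\}$ has a $(d,\gamma)$-witness and that $q=\lfloor n/L\rfloor\ge3$. Put*

$$\eta=\gamma\,2^{-L-4},\qquad B=\frac{\gamma^2}{8}\Big(\frac{q}{8\ln q}\Big)^d .$$

*Let $W$ be a linear space of real functions on $X$. If for at least half of the selections $\sigma$ there is an $h_\sigma\in W$ with $\mathrm{loss}_U(h_\sigma,g_\sigma)\le\eta$, then $\dim W\ge B$. In particular, $\mathrm{dc}(C)\ge B$ for every class $C$ that contains all copies of $g$.*

**Proof:** Let $\psi$ be the witness and let $D=\dim W$. The zero function has loss $1$, so $D\ge1$. Call $\sigma$ *good* if $h_\sigma$ exists.

We first reweight the points of $X$ so that no function of $W$ is too concentrated. The following lemma is a form of the reweighting lemma of [CLMMPS15], which is closely related to the transformation of [F02].

**Lemma 2** *There is a function $w:X\to[0,1]$, equal to $1$ on at least half of $X$, such that*

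$$\|wh\|_\infty\le 2D\,\|wh\|_1\qquad\text{for all }h\in W .$$

**Proof:** Choose vectors $u_x\in\mathbf R^D$ so that the members of $W$ are the functions $h(x)=v\cdot u_x$ with $v\in\mathbf R^D$. Let $\alpha=2D/|X|$ and $\tau>0$. For $t\in(0,1]^X$, define

$$M=\tau I+\sum_x t_xu_xu_x^T,\qquad F(t)=\ln\det M-\alpha\sum_x\ln t_x .$$

Since $\ln\det M\ge D\ln\tau$, the function $F$ tends to infinity when any $t_x$ tends to $0$. It therefore attains a minimum, and we fix a minimizing $t$.

Put $\lambda_x=t_xu_x^TM^{-1}u_x\ge0$, so that $t_x\,\partial F/\partial t_x=\lambda_x-\alpha$. By minimality, $\lambda_x\le\alpha$ for all $x$, with equality whenever $t_x<1$. Moreover,

$$\sum_x\lambda_x=\mathrm{tr}\big(M^{-1}(M-\tau I)\big)\le D.$$

Hence $t_x<1$ for at most $D/\alpha=|X|/2$ points. For $h(x)=v\cdot u_x$, the Cauchy-Schwarz inequality gives

$$t_xh(x)^2\le\lambda_x\,v^TMv\le\alpha\Big(\tau\, v\cdot v+\sum_yt_yh(y)^2\Big).$$

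Now let $\tau\to0$ along a sequence for which the minimizers converge in $[0,1]^X$, and let $w(x)$ be the square root of the limit of $t_x$. Then $w=1$ on at least half of $X$, and for every $h\in W$,

$$\|wh\|_\infty^2\le2D\,\|wh\|_2^2\le2D\,\|wh\|_\infty\|wh\|_1 .$$

The lemma follows. $\square$

The next lemma says that a space of small dimension captures little of a typical $\psi_\sigma$, even after its Fourier coefficients have been amplified. It is the spectral calculation of [S11], applied to $T_{1/\rho}\psi$.

**Lemma 3** *Let $\rho^2q\ge1$, and let $\Pi$ be the orthogonal projection onto a space of dimension at most $D$. For a uniformly random selection $\sigma$,*

$$\mathbf E_\sigma\big(\|\Pi\,T_{1/\rho}\psi_\sigma\|_2^2\big)\le D\,(\rho^2q)^{-d}.$$

**Proof:** Let $\|\phi\|_2=1$. For $J\subseteq\{1,\ldots,L\}$, write $\sigma(J)=\{i_j:j\in J\}$. Then

$$\langle \phi,T_{1/\rho}\psi_\sigma\rangle=\sum_{|J|\ge d}\rho^{-|J|}\,\hat\psi(J)\,\hat \phi(\sigma(J))\prod_{j\in J}s_j .$$

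When we square and average over the signs, the cross terms vanish. A given set $S$ of variables can equal $\sigma(J)$ for at most one $J$, namely the set of groups that it meets, and it does so with probability at most $q^{-|J|}$. Since $|\hat\psi(J)|\le1$,

$$\mathbf E_\sigma\big(\langle \phi,T_{1/\rho}\psi_\sigma\rangle^2\big)\le\sum_{|S|\ge d}(\rho^2q)^{-|S|}\hat \phi(S)^2\le(\rho^2q)^{-d}.$$

Summing over an orthonormal basis of the range of $\Pi$ proves the lemma. $\square$

We return to the theorem. Take $w$ from Lemma 2 and fix a good $\sigma$. Let $\xi=\max(0,1-g_\sigma h_\sigma)$, so that $\mathbf E(\xi)\le\eta$. At every point,

$$|h_\sigma|\ge1-\xi\qquad\text{and}\qquad g_\sigma h_\sigma\ge|h_\sigma|-2\xi .$$

The first inequality gives $\|wh_\sigma\|_1\ge\frac12-\eta\ge\frac14$. We also have $\psi_\sigma=g_\sigma|\psi_\sigma|$ and $\gamma\le|\psi_\sigma|\le2^L$, so the second gives

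$$\langle wh_\sigma,\psi_\sigma\rangle\ge\gamma\|wh_\sigma\|_1-2^{L+1}\eta=\gamma\|wh_\sigma\|_1-\frac\gamma8\ge\frac\gamma2\,\|wh_\sigma\|_1 .$$

Thus the function $f_\sigma=wh_\sigma/\|wh_\sigma\|_1$ satisfies

$$(1)\qquad\|f_\sigma\|_1=1,\qquad\|f_\sigma\|_\infty\le2D,\qquad\langle f_\sigma,\psi_\sigma\rangle\ge\gamma/2 .$$

We now use the hypercontractive inequality ([B70]; see [O14], Chapter 9).

**Fact.** For every real function $f$ on $X$ and every $0<\rho\le1$, $\;\|T_\rho f\|_2\le\|f\|_{1+\rho^2}$.

Set $\rho^2=1/\ln q$. Since $q\ge3$, we have $\rho\le1$ and $\rho^2q\ge1$. By (1), $\mathbf E(|f_\sigma|^{1+\rho^2})\le(2D)^{\rho^2}$, and so

$$(2)\qquad\|T_\rho f_\sigma\|_2\le(2D)^{\rho^2}.$$

Let $\Pi$ be the orthogonal projection onto $\{T_\rho(wh):h\in W\}$. This space has dimension at most $D$, does not depend on $\sigma$, and contains $T_\rho f_\sigma$. By (1) and (2),

$$\frac\gamma2\le\langle T_\rho f_\sigma,\,T_{1/\rho}\psi_\sigma\rangle=\langle T_\rho f_\sigma,\,\Pi\,T_{1/\rho}\psi_\sigma\rangle\le(2D)^{\rho^2}\,\|\Pi\,T_{1/\rho}\psi_\sigma\|_2 .$$

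This holds for at least half of all selections. Squaring, averaging and applying Lemma 3, we obtain

$$(3)\qquad\frac{\gamma^2}8\le(2D)^{2/\ln q}\,D\,\Big(\frac{\ln q}q\Big)^d .$$

If $2D>q^d$, then certainly $D\ge B$. Otherwise $(2D)^{2/\ln q}\le e^{2d}\le8^d$, and (3) gives $D\ge B$. $\square$

The earlier bound, in the present notation, reads as follows.

**Theorem 4** *[F02] [RS10] [SW19] If $g$ has a $(d,\gamma)$-witness and $C$ contains all copies of $g$, then $\mathrm{dc}(C)\ge\gamma\,q^{d/2}$.* $\square$

The difference between the two theorems lies in inequality (2). A function satisfying (1) may be supported on a fraction $1/(2D)$ of the domain, in which case $\|f_\sigma\|_2^2=2D$. Without the noise operator, the argument therefore bounds $D^2$ and yields Theorem 4 up to a constant. However, a function with such small support has almost all of its Fourier weight at high degrees, a principle that goes back to [KKL88]. The witness, which depends on only $L$ variables, does not see that weight.

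Because Theorem 1 tolerates some loss, it also bounds sample size. A *kernel algorithm* receives labeled points $x^1,\ldots,x^m$ and outputs a function

$$h=b+\sum_{i=1}^m a_iK(x^i,\cdot).$$

Here $K$ is any real function on $X\times X$. It may depend on the distribution, the unlabeled points and the algorithm's coin tosses, but not on the labels. The coefficients may depend on everything. The next proof combines the span argument of [WV05] and [KMS20] with the device, used in [EHKV89], of placing most of the probability on one point.

**Corollary 5** *Let $g$, $\eta$ and $B$ be as in Theorem 1, let $C$ contain all copies of $g$, and let $0<\epsilon\le\eta$. There is a distribution $P$ with the following property. If a kernel algorithm achieves $\mathrm{loss}_P(h,c)\le\epsilon$ with probability at least $\frac34$ for every target $c\in C$, then its sample size satisfies*

$$m\ge\frac{\eta\,(B-2)}{4\epsilon}.$$

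**Proof:** Let $p=\epsilon/\eta$. The distribution $P$ draws from $U$ with probability $p$, and otherwise returns a fixed point $x^0$. Loss at most $\epsilon$ under $P$ then implies loss at most $\eta$ under $U$.

Choose the target to be a random copy $g_\sigma$. By Markov's inequality, the probability that more than $4pm$ sample points differ from $x^0$ is at most $\frac14$. So with probability at least $\frac12$, the algorithm succeeds and at most $4pm$ points differ from $x^0$. The sample points and coin tosses are independent of $\sigma$, so we can fix them in such a way that both events hold for at least half of the selections.

For this choice, every output lies in the span of the constant function and the functions $K(x^i,\cdot)$. This span has dimension at most $4pm+2$. Theorem 1 gives $4pm+2\ge B$. $\square$

## 4 Applications

We compare Theorem 1 with a standard upper bound, obtained by taking the monomials $\chi_S$ with $|S|\le d$ as features.

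**Theorem 6** *(See e.g. [KS04].) If every concept in $C$ is separated by a polynomial of degree at most $d$, where $1\le d\le n$, then*

$$\mathrm{dc}(C)\le\sum_{j\le d}\binom nj\le\Big(\frac{en}d\Big)^d .\qquad\square$$

**k-term DNF:** Let $C$ be the class of formulae $T_1+\cdots+T_k$. Let $a_i(x)$ be the number of literals of $T_i$ that $x$ makes false. Each $a_i$ has degree at most one, and $\frac12-a_1a_2\cdots a_k$ separates the formula. So Theorem 6 applies with $d=k$.

For the lower bound, let $g$ be the disjunction of $k$ terms on disjoint sets of $9k^2$ variables. Its copies belong to $C$, and Theorem 7 in the appendix supplies a $(k,\frac12 5^{-k})$-witness. Hence, whenever $q=\lfloor n/(9k^3)\rfloor\ge3$,

$$\frac1{32}\Big(\frac q{200\ln q}\Big)^k\ \le\ \mathrm{dc}(C)\ \le\ \Big(\frac{en}k\Big)^k .$$

For fixed $k$, the dimension is therefore between $\Omega((n/\ln n)^k)$ and $O(n^k)$. No choice of features improves on that of [PV88] by more than a factor $O(\ln^kn)$. For $k=n^{o(1)}$, the dimension is $n^{(1\pm o(1))k}$. Taking $q$ to be a large constant recovers the bound $2^{\Omega(n^{1/3})}$ of [RS10].

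For fixed $k$ and all $\epsilon$ below a constant depending on $k$, Corollary 5 shows that a kernel algorithm needs

$$\Omega\Big(\frac{n^k}{\epsilon\ln^kn}\Big)$$

examples to reach hinge loss $\epsilon$.

The exponent is also $k$ for monotone formulae, since negated literals can be replaced by $n$ new variables. It is again $k$ for the larger class of all Boolean functions of $k$ terms [BS90]. For the upper bound there, let $c_J$ be the value of the concept when exactly the terms indexed by $J$ are false. Then $\sum_Jc_JR^{|J|}\prod_{i\in J}a_i$ separates the concept when $R$ is large enough.

**l-term kDNF:** Fix $k$. The parity function $g(z)=z_1\cdots z_k$ is its own $(k,1)$-witness, and each of its copies is a $k$DNF formula with $2^{k-1}$ terms. So for every $l\ge2^{k-1}$, the dimension lies between $\Omega((n/\ln n)^k)$ and $O(n^k)$. A constant number of terms thus requires nearly as many features as all of $k$DNF, although the VC dimension is then only $O(\ln n)$. At the other extreme, if $k\ge9l^2$, the bounds for $l$-term DNF apply and the exponent is $l$.

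**Decision Trees:** Let $C$ be the class of trees with at most $s\ge2$ leaves, and put $k=\lfloor\log_2s\rfloor$. This class contains the parities of $k$ variables and their negations. It is contained in the $k$-Decision Lists [B92], which have separating polynomials of degree $k$ by the appendix of [EHKV89]. Theorems 1 and 6 give

$$\ln\mathrm{dc}(C)=(1\pm o(1))\,k\ln(n/k)\qquad\text{whenever }k=o(n).$$

The same estimate holds for the class of signed parities of $k$ variables.

**Symmetric Functions of Few Variables:** Fix a symmetric function $g$ of $L$ variables whose value changes $d\ge1$ times as the number of true inputs goes from $0$ to $L$. Let $C$ consist of $g$ applied to any $L$ literals. A polynomial of degree $d$ in the sum of the literals separates each concept.

To construct a witness, take any $a\in\{0,\ldots,L\}$. Choose one integer from each of the $d+1$ maximal intervals on which $g$ is constant, with $a$ among those chosen. The coefficients of the $d$th divided difference at these integers are nonzero, alternate in sign, and annihilate polynomials of degree less than $d$. After a global change of sign if necessary, they agree in sign with $g$. Spread each coefficient evenly over the inputs with that number of true coordinates. By symmetrization (stated in the appendix), the resulting function has no Fourier coefficients of degree less than $d$. Summing over $a$ and normalizing gives a $(d,\gamma)$-witness for some $\gamma>0$. Hence $\mathrm{dc}(C)$ lies between $\Omega((n/\ln n)^d)$ and $O(n^d)$.

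These examples follow one pattern. By linear programming duality, a fixed $g$ has a $(d,\gamma)$-witness for some $\gamma>0$ exactly when there is no nonzero polynomial $p$ of degree less than $d$ with $gp\ge0$ everywhere. The largest such $d$ is the *weak degree* of $g$ [ABFR94]. The exponent for the copies of $g$ is thus determined whenever its weak degree equals the least degree of a separating polynomial.

**The Other Classes of [EHKV89]:** For these classes the elementary bound $\mathrm{dc}(C)\ge\mathrm{VCdim}(C)$ is tight up to a constant. Monomials and half-spaces are already linear separators. Theorem 6 covers $k$DNF, $k$CNF and $k$-Decision Lists. Symmetric functions of all $n$ variables need only the $n+1$ indicators of the number of true inputs.

For axis-parallel rectangles on any finite subset of $\mathbf R^n$, a familiar rescaling gives $2n+1$ features. Replace each coordinate by its rank $r_i$, so that a rectangle has half-integer endpoints $a_i,b_i$. It is then separated by $1-\sum_i(R^{r_i-b_i}+R^{a_i-r_i})$ for any $R>4n^2$.

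## 5 Open Problems

A factor of $\ln^kn$ remains between our bounds. Is the dimension complexity of $k$-term DNF exactly $\Theta(n^k)$? For an arbitrary fixed $g$, is the exponent for its copies always the least degree of a separating polynomial, even when the weak degree is smaller?

Theorem 1 and Corollary 5 measure approximation by hinge loss. Do they hold for a constant probability of misclassification? Lower bounds of this kind are asked for in [KMS20].

Finally, our results show that reducing the number of features cannot close the gap in sample size noted in [EHKV89]. They do not bound the sample size of every efficient algorithm. For example, Winnow [L88] learns $l$-term $k$DNF, for constant $l$, from far fewer examples than its dimension complexity.

## 6 Appendix

Witnesses with the degree and exponential smoothness needed here were first given in [SW19]. We include a short construction with explicit constants. It starts from a variant of the dual polynomial for OR in [S08].

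**Theorem 7** *Let $b=9k^2$. Let $g$ be the function of $k$ blocks of $b$ variables that equals $1$ exactly when some block is entirely true. Then $g$ has a $(k,\frac12 5^{-k})$-witness.*

**Proof:** For a block $y\in\{-1,1\}^b$, let $|y|$ be its number of false coordinates, and let $\mathbf 1$ be the block with $|y|=0$. We use symmetrization [MP69]: the average of a polynomial of degree less than $k$ over the blocks with $|y|=a$ is a polynomial in $a$ of degree less than $k$.

*Step 1: a signed measure on the integers.* Let

$$N=\{0,1\}\cup\{9j^2:1\le j\le k-1\},$$

a set of $k+1$ integers in $[0,b]$. For $a\in N$, put

$$\omega(a)=\frac{\prod_{t\in N\setminus\{0\}}t}{\prod_{t\in N\setminus\{a\}}(t-a)} .$$

The sum $\sum_a\omega(a)p(a)$ is a multiple of the coefficient of degree $k$ in the polynomial interpolating $p$ on $N$. It therefore vanishes whenever $p$ has degree less than $k$.

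We have $\omega(0)=1$, and the signs of $\omega$ alternate along $N$. So its other positive values occur at the points $9j^2$ with $j$ odd. Writing $r=k-1$,

$$|\omega(9j^2)|=\frac1{9j^2-1}\prod_{\substack{1\le i\le r\\ i\ne j}}\frac{i^2}{|i^2-j^2|}=\frac1{9j^2-1}\cdot\frac{2\,(r!)^2}{(r-j)!\,(r+j)!}\le\frac1{4j^2}.$$

The positive and negative parts of $\omega$ therefore have equal total mass, which is at most $1+\pi^2/32<\frac43$.

*Step 2: distributions on one block.* Turn each of these two parts into a measure on blocks by spreading its mass at $a$ evenly over $\{y:|y|=a\}$. Add mass $2^{-b}/3$ to both measures at every $y\ne\mathbf 1$. Their common total mass is now at most $\frac53$.

Normalize, and let $\mu$ and $\lambda$ be the distributions obtained from the positive and negative parts respectively. By symmetrization, $\mu$ and $\lambda$ give the same expectation to every polynomial of degree less than $k$. Also,

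$$\mu(\mathbf 1)\ge\tfrac35,\qquad\lambda(\mathbf 1)=0,\qquad\mu(y),\lambda(y)\ge2^{-b}/5\quad\text{for }y\ne\mathbf 1 .$$

Hence $\mu$ is an equal mixture of the point mass at $\mathbf 1$ and a distribution $\nu$ satisfying $\nu(y)\ge2^{-b}/5$ for all $y$.

*Step 3: distributions on $k$ blocks.* Let $P^-$ draw all blocks independently from $\lambda$. It is supported on the points where $g=-1$, and gives each of them probability at least $5^{-k}2^{-bk}$.

Let $P^+$ choose a uniformly random set $Z\subseteq\{1,\ldots,k\}$ of odd size, set the blocks in $Z$ to $\mathbf 1$, and draw the others independently from $\nu$. Since $Z$ is nonempty, $P^+$ is supported on the points where $g=1$. At such a point, some block $i$ equals $\mathbf 1$. The choice $Z=\{i\}$ alone gives the point probability at least

$$2^{1-k}\,(2^{-b}/5)^{k-1}\ge5^{-k}2^{-bk}.$$

The restriction of $Z$ to any $k-1$ indices is uniform. So under $P^+$, any $k-1$ blocks are independent, each with distribution $\mu$. A monomial of degree less than $k$ involves at most $k-1$ blocks and has degree less than $k$ in each. By Step 2, it has the same expectation under $P^+$ and $P^-$.

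It follows that $\psi=2^{bk-1}(P^+-P^-)$ has no Fourier coefficients of degree less than $k$. It also satisfies $\|\psi\|_1=1$ and $g\psi\ge\frac125^{-k}$ everywhere. $\square$
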